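\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{A Short Regret Analysis of\\ Thompson Sampling on $\alpha$-Stable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling can be applied to bandits with $\alpha$-stable rewards, whose variance is infinite. Dubey and Pentland stated Bayesian Regret bounds for this policy and for a robust variant that truncates its rewards. In this paper, we derive both bounds from one elementary argument of about a page, with no moment formula, concentration inequality or confidence bound. We observe that a bounded function of the reward retains at least half of every gap between arms, so that the tails never enter the analysis. The argument also improves the rates, to $O(\sqrt{KT})$ and $O(\sqrt{KT}+K\log T)$ for $K$ arms and $T$ rounds. Like the original analysis, it concerns exact posterior sampling.
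\end{abstract}

\section{Introduction}
In the multi-armed bandit problem, an agent must learn which of $K$ arms is best while collecting rewards from them over $T$ rounds. Thompson Sampling (TS)~\cite{Tho33} plays each arm with the posterior probability that it is optimal. When rewards are bounded, its Bayesian Regret is $O(\sqrt{KT})$ under every prior~\cite{BL13,LS19}.

Motivated by heavy-tailed data in finance and social systems, Dubey and Pentland~\cite{DP19} studied TS under $\alpha$-stable rewards with $1<\alpha<2$ and means in $[-M,M]$. Their two theorems concern the basic policy $\pi^{TS}$ and a truncated policy $\pi^{RTS}$. For $\epsilon\in(0,\alpha-1)$, taken close to $\alpha-1$, they state that
\begin{align}
\BR(T,\pi^{TS})&=O\big(K^{\frac1{1+\epsilon}}\,T^{\frac{1+\epsilon}{1+2\epsilon}}\big),\label{eq:dp1}\\
\BR(T,\pi^{RTS})&=O\big((KT)^{\frac1{1+\epsilon}}(\log T)^{\frac{\epsilon}{1+\epsilon}}\big).\label{eq:dp2}
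\end{align}
Their analysis is carried out separately for each policy. It starts from a formula for the fractional moments of a stable law, inserts it into a heavy-tailed concentration inequality from~\cite{BCL13}, takes a union bound over arms and rounds, and sums confidence widths in the regret decomposition of~\cite{RV14}.

Most of that effort goes into estimating the means, which turns out to be unnecessary. The reward distributions are translates of one another, so their central parts already reveal the gaps between arms. Our contributions are the following:
\begin{enumerate}
\item We give a single self-contained proof of \eqref{eq:dp1} and \eqref{eq:dp2}, for every $\epsilon\in(0,\alpha-1)$, every skewness and every prior on $[-M,M]^K$. It consists of a short comparison with a bounded reward, followed by a direct version of the square-root potential argument of Lattimore and Szepesv\'ari~\cite{LS19}.
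\item The same proof gives the stronger rates $O(\sqrt{KT})$ and $O(\sqrt{KT}+K\log T)$, with explicit constants.
\end{enumerate}
We first fix the model, then present the two regret bounds and their scope, and then discuss related work. Complete proofs are in the Appendix.

\section{Preliminaries}
\subsection{Thompson Sampling}
\textit{The $K$-Armed Bandit Problem:} Let $K,T\ge2$. A vector of means $\mu=(\mu_1,\dots,\mu_K)$ is drawn from a prior, under which the arms may be dependent. In round $t$ the agent picks an arm $a_t\in[K]$ and receives
\[
r_t=\mu_{a_t}+\xi_t .
\]
Here $\xi_t$ is a copy of a noise variable $\xi$, independent of $\mu$, $a_t$ and the past jointly. Let $k^*$ be the arm with the largest mean, and $\mu^*=\mu_{k^*}$. Ties always go to the smallest index. For a policy $\pi$,
\[
\BR(T,\pi)=\E\sum_{t=1}^T(\mu^*-\mu_{a_t}).
\]

\noindent\textit{Thompson Sampling (TS):} The agent keeps a record $x_t$ of each reward, which is either $r_t$ or a truncation of it. Let $\F_t$ be generated by $a_1,x_1,\dots,a_{t-1},x_{t-1}$, and write $\E_t,\Prob_t$ for conditioning on $\F_t$. Using fresh randomness, TS draws a vector from the law of $\mu$ given $\F_t$ and plays the arm with the largest coordinate. Hence
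\begin{equation}\label{eq:match}
\Prob(a_t=k\mid\F_t,\mu)=p_{t,k},\qquad\text{where } p_{t,k}=\Prob_t(k^*=k).
\end{equation}
This is the only property of the policy that we use.

\subsection{$\alpha$-Stable Distributions}
For $\alpha\in(1,2)$, $\beta\in[-1,1]$ and $\sigma>0$, the law $S_\alpha(\beta,\sigma,u)$ has mean $u$ and characteristic function
\[
\phi(x)=\exp\Big\{ixu-|\sigma x|^\alpha\big(1-i\beta\sign(x)\tan\tfrac{\pi\alpha}{2}\big)\Big\}.
\]
It is the translate by $u$ of $S_\alpha(\beta,\sigma,0)$. Rewards drawn from $S_\alpha(\beta,\sigma,\mu_k)$ therefore fit the model above, with $\xi\sim S_\alpha(\beta,\sigma,0)$. We fix a number $s=s(\alpha,\beta,\sigma)>0$ such that
\begin{equation}\label{eq:s}
\Prob(|\xi|\le s)\ge 3/4 .
\end{equation}
Such a number exists for every real random variable, and our regret bounds depend on the noise only through it. Constants in $O(\cdot)$ never depend on $K$ or $T$.

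\section{$\alpha$-Thompson Sampling}
The policy $\pi^{TS}$ is Thompson Sampling under $\alpha$-stable rewards with the full records $x_t=r_t$.

\subsection{A Bounded Surrogate Reward}
Put $b=M+s$, and define
\[
h(x)=\begin{cases}
x, & |x|\le b,\\
\sign(x)\,(2b-|x|), & b<|x|\le 2b,\\
0, & |x|>2b,
\end{cases}
\qquad\qquad g(u)=\E\,h(u+\xi).
\]
Both functions are $1$-Lipschitz and at most $b$ in absolute value. We call $h(r_t)$ the \textit{surrogate reward}, so that $g(\mu_k)$ is the surrogate mean of arm $k$. The surrogate is a device of the analysis, and the agent never computes it.

\subsection{Regret Analysis}
\begin{theorem}[Regret Bound]\label{thm:ts}
Let the rewards of arm $k$ follow $S_\alpha(\beta,\sigma,\mu_k)$, with any prior supported on $[-M,M]^K$. Then
\[
\BR(T,\pi^{TS})\le 4(M+s)\sqrt{2KT}.
\]
In particular, \eqref{eq:dp1} holds for every $\epsilon\in(0,\alpha-1)$.
\end{theorem}
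\noindent\textit{Proof-sketch.} With probability at least $3/4$, the noise leaves the reward in the region where $h$ has slope $1$. Elsewhere the slope is at least $-1$. So $g$ has slope at least $1/2$ on $[-M,M]$, and the regret is at most twice the surrogate regret. Since the surrogate is bounded, its regret in each round is controlled by the expected decrease of $\sum_k\sqrt{p_{t,k}}$, and these decreases total at most $\sqrt K$. The Appendix gives every step.

\medskip
Theorem~\ref{thm:ts} also repairs a gap. The proof of \eqref{eq:dp1} in the arXiv version of~\cite{DP19} stops at a bound of the form $c\,(KT/\delta)^{1/(1+\epsilon)}+4KMT^2\delta$. This is at least of order $T$ for every $\delta$, by the second term if $\delta\ge1/T$ and by the first otherwise. The finite-time inequality stated there has an additive term $2KMT$, and follows from the trivial bound $2MT$.

\subsection{Robust $\alpha$-Thompson Sampling}
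The robust policy replaces large rewards by zero. If round $t$ is the $i$-th pull of arm $a_t$, its record is
\begin{equation}\label{eq:trunc}
x_t=r_t\,\one\{|r_t|\le B_i\},\qquad B_i=\Big(\frac{H\,i}{2\log T}\Big)^{\frac1{1+\epsilon}},
\end{equation}
and $\pi^{RTS}$ is Thompson Sampling on these records. In~\cite{DP19}, $H$ is a particular function of $\epsilon,\alpha,\sigma,M$. We allow any constant $H>0$.

\begin{theorem}[Robust Regret Bound]\label{thm:rts}
In the setting of Theorem~\ref{thm:ts}, let $\epsilon\in(0,\alpha-1)$ and $m=2(2b)^{1+\epsilon}H^{-1}\log T$. Then
\[
\BR(T,\pi^{RTS})\le 4(M+s)\big(\sqrt{2KT}+\min\{T,Km\}\big)=O\big(\sqrt{KT}+K\log T\big).
\]
In particular, \eqref{eq:dp2} holds.
\end{theorem}
\noindent\textit{Proof-sketch.} The function $h$ vanishes at $0$ and outside $[-2b,2b]$. Once $B_i\ge2b$, truncation therefore leaves the surrogate reward unchanged. This excludes at most $m$ pulls of each arm, and the previous argument applies to all the others.

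\subsection{Priors and Posteriors}\label{sec:scope}
Both theorems assume exact posterior draws. So do the proofs in~\cite{DP19}: they apply Proposition~1 of~\cite{RV14} to both policies, and that identity rests on $a_t$ and $k^*$ having the same law given the history. For computation, \cite{DP19} approximates the draws by a fixed number of Gibbs steps on the latest reward. Neither their analysis nor ours bounds the error of that approximation.

For $\pi^{RTS}$, exactness means that a recorded zero is treated as evidence that the reward exceeded the threshold. This cannot be dropped in general, since treating it as a true reward of zero can cause linear regret (Proposition~\ref{prop:zero}). Finally, the theorems of~\cite{DP19} assume bounded means, whereas their implementation uses Gaussian priors. Proposition~\ref{prop:gauss} shows that \eqref{eq:dp1} and \eqref{eq:dp2} also hold when the means are drawn from these priors. Neither proposition is needed for the two theorems.

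\section{Related Work}
The closest work is~\cite{DP19}, from which we take the model, the truncation rule and the target bounds. Shi, Kuruoglu and Wei~\cite{SKW22} state the rate \eqref{eq:dp1} for asymmetric stable rewards, following the same confidence-bound route.

For bounded rewards, Bubeck and Liu~\cite{BL13} obtained the $\sqrt{KT}$ rate through refined confidence bounds. Russo and Van Roy~\cite{RV16} introduced the method of charging regret to the information gained about $k^*$. Lattimore and Szepesv\'ari~\cite[Theorem~6 and Lemma~7]{LS19} replaced entropy by a square-root potential and obtained $\sqrt{2KT}$. Our Lemma~\ref{lem:potential} is their argument, written out with the Cauchy--Schwarz inequality and adapted to truncated records. What we add is the reduction in Lemma~\ref{lem:gap}, with a surrogate that survives truncation. The shape of $h$ is that of a redescending influence function from robust statistics~\cite{Ham74}. Transferring gaps through a link function with slope bounded below is familiar from generalized linear bandits~\cite{FCGS10}.

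Regret of order $\sqrt T$, up to logarithms, is already known under symmetric heavy-tailed noise for algorithms built on medians~\cite{ZHYW21} or clipped gradient steps~\cite{DKLP24}. Here it is attained by TS without a robust estimator, and symmetry is not needed. None of these results conflicts with the $T^{1/(1+\epsilon)}$ lower bound of~\cite{BCL13}, whose arms share a moment bound but need not be translates of one distribution.

\section{Conclusion}
We obtained both regret bounds of~\cite{DP19}, in stronger form, by comparing the reward with one bounded function of it. The proof uses a single quantile of the noise. It therefore applies without change to any family of translates, including Cauchy rewards when regret is measured by location. A guarantee for the finite-step Gibbs approximation would require a separate analysis.

\section*{Appendix}
\subsection*{Regret Analysis: Both Policies}
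We treat $\pi^{TS}$ as the case of \eqref{eq:trunc} in which every $B_i=\infty$, and set $m=0$ for it. For $\pi^{RTS}$, with $m$ as in Theorem~\ref{thm:rts}, the inequality $B_i<2b$ is equivalent to $i<m$. For either policy, then, at most $m$ of the thresholds are below $2b$.

\begin{lemma}\label{lem:gap}
If $-M\le u\le v\le M$, then $v-u\le2\big(g(v)-g(u)\big)$.
\end{lemma}
\begin{proof}
The difference $h(v+\xi)-h(u+\xi)$ equals $v-u$ when $|\xi|\le s$, since both arguments then lie in $[-b,b]$. It is always at least $-(v-u)$, since $h$ is $1$-Lipschitz. By \eqref{eq:s}, its expectation is at least $(\frac34-\frac14)(v-u)$.
\end{proof}

\begin{lemma}\label{lem:potential}
For either policy and any prior on $\mathbb R^K$,
\[
\E\sum_{t=1}^T\big(g(\mu^*)-g(\mu_{a_t})\big)\le2b\big(\sqrt{2KT}+\min\{T,Km\}\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:match},
\[
\E_t\big[g(\mu^*)-g(\mu_{a_t})\big]=\sum_{k=1}^K c_{t,k},\qquad\text{where }
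c_{t,k}=\E_t\big[(\one\{k^*=k\}-p_{t,k})\,g(\mu_k)\big].
\]
Call the pair $(t,k)$ \textit{early} if a pull of arm $k$ in round $t$ would use a threshold below $2b$. This event belongs to $\F_t$. Since $|g|\le b$, we have $c_{t,k}\le2b\,p_{t,k}=2b\,\Prob_t(a_t=k)$. The early pairs thus contribute at most
\[
2b\,\E\,\#\{t\le T:(t,a_t)\text{ is early}\}\le2b\min\{T,Km\}.
\]

Now fix $(t,k)$ and work on the event that it is not early. Write $p=p_{t,k}$, $q=p_{t+1,k}$, $I=\one\{a_t=k\}$ and $J=\one\{k^*=k\}$, so that $q=\E_{t+1}J$. The variable $Ih(r_t)$ equals $Ih(x_t)$, because $h$ vanishes at $0$ and outside $[-2b,2b]$. It is therefore $\F_{t+1}$-measurable. Also $\E[Ih(r_t)\mid\F_t,\mu]=p\,g(\mu_k)$, by \eqref{eq:match} and the independence of $\xi_t$. The tower rule and Cauchy--Schwarz give
\begin{align*}
p\,c_{t,k}&=\E_t\big[(J-p)\,Ih(r_t)\big]=\E_t\big[(q-p)\,Ih(r_t)\big]\\
&\le b\,\sqrt{\E_t\big[I(\sqrt q+\sqrt p)^2\big]}\;\sqrt{\E_t\big[(\sqrt q-\sqrt p)^2\big]}.
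\end{align*}
Since $\E_t[Iq]=\E_t[IJ]=p^2$ and $\E_tq=\E_tI=p$, the two expectations satisfy
\[
\E_t\big[I(\sqrt q+\sqrt p)^2\big]\le2\,\E_t[I(q+p)]=4p^2,
\qquad
\E_t\big[(\sqrt q-\sqrt p)^2\big]=2\sqrt p\;d_{t,k}.
\]
Here $d_{t,k}=\sqrt{p_{t,k}}-\E_t\sqrt{p_{t+1,k}}$, which is nonnegative for all pairs by Jensen's inequality. Dividing by $p$, and noting that $c_{t,k}=0$ when $p=0$, we obtain
\[
c_{t,k}\le2b\,\big(2\sqrt{p_{t,k}}\;d_{t,k}\big)^{1/2}.
\]
By Cauchy--Schwarz again, the pairs that are not early contribute at most
\[
2b\,\Big(2\,\E\sum_{t,k}\sqrt{p_{t,k}}\Big)^{1/2}\Big(\E\sum_{t,k}d_{t,k}\Big)^{1/2}
\le2b\,\big(2T\sqrt K\big)^{1/2}\big(\sqrt K\big)^{1/2}=2b\sqrt{2KT}.
\]
The inequality holds because $\sum_k\sqrt{p_{t,k}}\le\sqrt K$ for each $t$, and the second sum telescopes to $\E\sum_k(\sqrt{p_{1,k}}-\sqrt{p_{T+1,k}})$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ts} and~\ref{thm:rts}]
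Apply Lemma~\ref{lem:gap} with $u=\mu_{a_t}$ and $v=\mu^*$, sum over $t$, and use Lemma~\ref{lem:potential}:
\[
\BR(T,\pi)\le4b\big(\sqrt{2KT}+\min\{T,Km\}\big).
\]
This is the inequality claimed in each theorem. Since $0<\epsilon<1$, the exponents of $K$ and $T$ in \eqref{eq:dp1} and \eqref{eq:dp2} exceed $1/2$. This gives \eqref{eq:dp1}, where $m=0$. For \eqref{eq:dp2}, we also use $m=O(\log T)$ and
\[
\min\{T,Km\}\le T^{\frac1{1+\epsilon}}(Km)^{\frac\epsilon{1+\epsilon}}\le(KT)^{\frac1{1+\epsilon}}\,m^{\frac\epsilon{1+\epsilon}}.\qedhere
\]
\end{proof}

\subsection*{Complements: Priors and Posteriors}
We close with the two additional statements made in Section~\ref{sec:scope}.

\begin{proposition}\label{prop:gauss}
Suppose that under the prior $\mu_k\sim\mathcal N(\mu_k^0,\sigma^2)$, with $|\mu_k^0|\le M$. Then both policies have Bayesian Regret $O(\sqrt{KT}\log^{3/2}(KT))$. In particular, \eqref{eq:dp1} and \eqref{eq:dp2} hold.
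\end{proposition}
\begin{proof}
Define $b,h,g,m$ with $M'=M+2\sigma\sqrt{\log(KT)}$ in place of $M$. Then
\[
\mu^*-\mu_{a_t}\le2\big(g(\mu^*)-g(\mu_{a_t})\big)+6\sum_k|\mu_k|\,\one\{|\mu_k|>M'\}.
\]
If all $|\mu_k|\le M'$, this is Lemma~\ref{lem:gap}. Otherwise it holds because $g$ is $1$-Lipschitz and $3(\mu^*-\mu_{a_t})\le6\max_k|\mu_k|$. The Gaussian tail bound gives $\Prob(|\mu_k|>M')\le2(KT)^{-2}$. By Cauchy--Schwarz, each term of the sum therefore has expectation at most $\sqrt2(M+\sigma)/(KT)$. Lemma~\ref{lem:potential} and $\min\{T,Km\}\le\sqrt{KTm}$ now yield
\[
\BR(T,\pi)\le4b\sqrt{KT}\,(\sqrt2+\sqrt m)+9(M+\sigma).
\]
Finally, $b=O(\sqrt{\log(KT)})$ and $m=O(\log^2(KT))$.
\end{proof}

The next statement uses the constant chosen in~\cite{DP19}, namely
\[
H=\frac{\epsilon\big(M\,\Gamma(-\epsilon/\alpha)+\sigma\alpha\,\Gamma(1-\frac{1+\epsilon}{\alpha})\big)}{\sigma\alpha\sin(\frac{\pi\epsilon}2)\,\Gamma(1-\epsilon)}.
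\]

\begin{proposition}\label{prop:zero}
Let $\beta=0$, and let $\tilde\pi$ sample from the distribution obtained by inserting the records \eqref{eq:trunc} into the untruncated likelihood. For every $\epsilon\in(0,\alpha-1)$, there are an $M$ with $H>0$ and a prior on $[-M,M]^2$ such that $\BR(T,\tilde\pi)=\Omega(T)$.
\end{proposition}
\begin{proof}
Since $\Gamma(-\epsilon/\alpha)<0$, the constant $H$ decreases to $0$ as $M$ increases to some $M_0>0$. Put $v=M_0/2$. Let $\mu_1$ be uniform on $\{0,v\}$, and let $\mu_2=v/2$.

The density of $\xi$ is $f(z)=\frac1{2\pi}\int\cos(zx)\,e^{-|\sigma x|^\alpha}dx$, which is continuous and satisfies $f(-v)<f(0)$. Choose $\eta>0$ and $\rho\in(0,1)$ with $f(z-v)/f(z)\le\rho$ for $|z|\le\eta$. Put $n=\lceil\log T/\log(1/\rho)\rceil$. As $n/\log T$ is bounded, we can fix $M\in(v,M_0)$ so close to $M_0$ that $B_n\le\eta$ for all $T\ge2$.

The first $n$ records of arm 1 then lie in $[-\eta,\eta]$, whatever its mean. After these records, $\tilde\pi$ assigns probability at most $\rho^n\le1/T$ to $\mu_1=v$, and pulls of arm 2 do not change this probability. So, given $\mu_1=v$, arm 1 is pulled at most $n$ times with probability at least $(1-1/T)^T\ge1/4$. Each pull of arm 2 then costs $v/2$, and hence $\BR(T,\tilde\pi)\ge v(T-n)/16$.
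\end{proof}

\begin{thebibliography}{ZHYW21}
\bibitem[BCL13]{BCL13} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \textit{IEEE Transactions on Information Theory}, 59(11), 2013. arXiv:1209.1727.

\bibitem[BL13]{BL13} S.~Bubeck and C.-Y.~Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. In \textit{NeurIPS}, 2013. arXiv:1304.5758.

\bibitem[DKLP24]{DKLP24} Y.~Dorn, A.~Katrutsa, I.~Latypov and A.~Pudovikov. Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. arXiv:2402.07062, 2024.

\bibitem[DP19]{DP19} A.~Dubey and A.~Pentland. Thompson Sampling on symmetric $\alpha$-stable bandits. In \textit{IJCAI}, pages 5715--5721, 2019. arXiv:1907.03821.

\bibitem[FCGS10]{FCGS10} S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. In \textit{NeurIPS}, 2010.

\bibitem[Ham74]{Ham74} F.~R.~Hampel. The influence curve and its role in robust estimation. \textit{Journal of the American Statistical Association}, 69(346), 1974.

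\bibitem[LS19]{LS19} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \textit{COLT}, 2019. arXiv:1902.00470.

\bibitem[RV14]{RV14} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \textit{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[RV16]{RV16} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson Sampling. \textit{Journal of Machine Learning Research}, 17, 2016. arXiv:1403.5341.

\bibitem[SKW22]{SKW22} Z.~Shi, E.~E.~Kuruoglu and X.~Wei. Thompson Sampling on asymmetric $\alpha$-stable bandits. arXiv:2203.10214, 2022.

\bibitem[Tho33]{Tho33} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \textit{Biometrika}, 25, 1933.

\bibitem[ZHYW21]{ZHYW21} H.~Zhong, J.~Huang, L.~F.~Yang and L.~Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. In \textit{NeurIPS}, 2021. arXiv:2110.13876.
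\end{thebibliography}
\end{document}
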